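\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand\E{\mathbb{E}}
\newcommand\X{\mathcal{X}}
\newcommand\B{\mathcal{B}}
\newcommand\I{\mathcal{I}}
\newcommand\one{\mathbf{1}}
\newcommand\POR{\mathcal{P}_{\mathrm{OR}}}
\newcommand\PPS{\mathcal{P}_{\mathrm{PS}}}
\newcommand\err{\mathrm{err}}
\newcommand\ip[2]{\langle #1,#2\rangle}

\title{Doubly robust Bayesian inference via loss functions under weak confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A doubly robust posterior for a treatment effect can be computed by drawing a distribution from a Dirichlet process, fitting a propensity score, and adding the fitted score to an outcome regression. The existing justification requires this regression to be non-singular. It is singular when treatment is randomized, and nearly so when confounding is weak. We describe the posterior with no rank condition on the regression. In a randomized experiment it is typically not asymptotically normal, and it fails the Monahan--Boos test of validity. The failure is in the safe direction. For a constant treatment effect, equal-tailed credible intervals have at least nominal asymptotic coverage, uniformly over data generating distributions, if either working model is correct. For a heterogeneous effect and a correct propensity model, coverage holds at each fixed distribution but need not hold uniformly. The worst-case error of a credible limit with nominal error $\kappa$ is then $\kappa\log(1/\kappa)+O(\kappa)$. For a nominal error of $2.5\%$, it lies between $11.7\%$ and $12.5\%$.

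\noindent\textit{Key words:} Bayesian bootstrap; Causal inference; Double robustness; Singular models; Uniform coverage
\end{abstract}

\section{Introduction}

A parameter that minimizes an expected loss can be given a posterior distribution without a parametric likelihood. One places a Dirichlet process (DP) prior on the distribution of the data, and minimizes the expected loss under each posterior draw \citep{rubin,lyddon,fong}. \citet{luo} develop this approach by stick-breaking and by P\'olya urn sampling, and assess it with the coverage criterion of \citet{mb}. Their main application is the propensity score (PS) regression of \citet{rmn},
\begin{equation}\label{or}
y=\psi d+\beta^\top b(x)+\phi\,e_\gamma(x)+\epsilon .
\end{equation}
Here $d$ is a binary treatment, $b(x)$ contains the covariate terms of an outcome regression (OR), and $e_\gamma$ is a PS that is refitted within each draw. The posterior for $\psi$ is doubly robust: it is consistent if either the OR or the PS model is correct. Its asymptotic normality is derived from a non-singular expected Hessian.

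That condition fails where causal inference ought to be easiest. If treatment is randomized, the true PS is constant, and so is collinear with the intercept. The fitted PS differs from a linear function of $x$ by a very small remainder. Least squares ignores the scale of a regressor, so \eqref{or} adjusts fully for this remainder. Its shape is set by chance imbalances in the covariates, changes from draw to draw, and does not settle as the sample grows. The same happens when confounding is too weak to be detected reliably. We ask what the posterior does in these circumstances, and whether its credible intervals remain doubly robust.

To our knowledge this question has not been studied. The closest result is in the revised version of \citet{luo}, which gives a Bernstein--von Mises theorem for two-stage procedures, with the sandwich covariance of the stacked estimating equations. That covariance requires an invertible Jacobian. The semi-parametric theorems of \citet{ray}, \citet{yiu} and \citet{breunig} allow flexible nuisance models, but require the nuisance fits to converge to fixed limits. Here the fitted OR has no fixed limit. \citet{cavaliere} give conditions under which a bootstrap with a random limit still has uniform $p$-values, whereas here the $p$-values are not uniform. \citet{wang} obtain conservative martingale posteriors by bagging, in a setting with normal limits.

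We make three contributions.
\begin{itemize}
\item For a constant effect, we prove that coverage is doubly robust uniformly over data generating distributions, with no rank condition on the regression. When the OR is correct, the PS fit need not converge to anything.
\item We find the limiting posterior at every distribution for which the PS model is correct. Either it is normal and exactly calibrated, or it is almost surely non-normal and strictly conservative at every level. For a randomized experiment we give an explicit criterion that separates the two cases.
\item For heterogeneous effects, we show that weak confounding can cause undercoverage. We determine the worst-case error of a credible limit with nominal error $\kappa$ to within $0.31\kappa$.
\end{itemize}

Several tools come from earlier work. We obtain uniformity through drifting sequences, as in \citet{andrews}. Higher derivatives and real-analytic geometry are used for singular likelihoods by \citet{rotnitzky} and \citet{watanabe}, respectively. Our tail bounds combine the Gaussian isoperimetric inequality with a gradient estimate of \citet{bakry}.

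Section \ref{sec:post} describes the posterior and the criterion of validity. Section \ref{sec:asym} states the asymptotic results, Section \ref{sec:ex} gives two examples, and Section \ref{sec:dis} concludes. Proofs are in the Supplementary Material.

\section{Posterior calculation via PS regression}\label{sec:post}

\subsection{Two-stage loss minimization}

The observations $z_i=(x_i,d_i,y_i)$, $i=1,\ldots,n$, are independent with distribution $P$, and we write $Pg=\int g\,dP$. The covariates lie in the support $\X\subset[-1,1]^p$ of a fixed probability measure $\mu$, which may be discrete, continuous or mixed.

The prior is $DP(\alpha,G_0)$. Here $\alpha\ge0$ is fixed, and $G_0$ is a fixed distribution on $\X\times\{0,1\}\times\mathbb R$ with $G_0y^2<\infty$. A \emph{posterior draw} $F$ is either an exact draw from the posterior DP, or the empirical distribution of $N$ variates from the posterior P\'olya urn, where $N/n\to\infty$. All results hold for both versions.

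The first stage returns a value $\gamma(F)\in\Gamma$. The second stage regresses $y$, by least squares under $F$, on $d$ and the space
\[
V_\gamma=\mathrm{span}\{q_1(\cdot,\gamma),\ldots,q_k(\cdot,\gamma)\},\qquad \gamma=\gamma(F),
\]
of functions on $\X$. The coefficient of $d$ is denoted by $\psi(F)$, and is set to zero if it is not unique. We write $\Pi_\gamma^F$ for the projection onto $V_\gamma$ in $L^2(F)$.

\begin{assumption}\label{a1}
The set $\Gamma$ is a compact convex subset of a Euclidean space, with non-empty interior. The functions $q_j$ are real-analytic on a neighbourhood of $[-1,1]^p\times\Gamma$.
\end{assumption}

This assumption is in force throughout. It allows the dimension of $V_\gamma$ to vary with $\gamma$. It covers \eqref{or}, as well as polynomials in the PS and products of the PS with covariates. A fixed non-smooth term, such as $|x_1|$, can be entered as a further coordinate of $x$. When the PS model is to be correct, we also use the following assumption.

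\begin{assumption}\label{a2}
The PS model is $e_\gamma=\mathrm{expit}(\gamma^\top u)$, where $u$ consists of $1$ and some coordinates of $x$, and $\mu(uu^\top)$ is non-singular. For every $\gamma$ we have $e_\gamma\in V_\gamma$. The value $\gamma(F)$ minimizes the expected logistic loss under $F$ over $\Gamma$.
\end{assumption}

\subsection{Correct specification and the target parameter}

Fix $K<\infty$ and put $e_P(x)=P(d=1\mid x)$. Let $\mathcal P$ be the class of distributions on $\X\times\{0,1\}\times\mathbb R$ whose covariate distribution is at least $\mu/K$, and for which
\[
1/K\le e_P\le1-1/K,\qquad \mathrm{Var}_P(y\mid x,d)\ge1/K,\qquad P|y|^3\le K .
\]
The target is
\[
\psi^*=\psi^*(P)=P\{(d-e_P)y\}\big/P\{e_P(1-e_P)\}.
\]
This is the average of the conditional treatment effects with weights $e_P(1-e_P)$, the usual estimand of PS regression \citep{vansteelandt}. It is the average treatment effect if $e_P$ is constant. The same is true if the effect is \emph{constant}, meaning that
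\begin{equation}\label{const}
\E_P(y\mid x,d)=\psi^*d+h_0(x)
\end{equation}
for some function $h_0$. This is the structural model of \citet{luo}.

Let $\POR\subset\mathcal P$ consist of the distributions that satisfy \eqref{const} with $h_0\in\bigcap_\gamma V_\gamma$. Let $\PPS\subset\mathcal P$ consist of those with $e_P=e_{\gamma^*}$ for some $\gamma^*\in\Gamma_0$, where $\Gamma_0$ is a fixed compact subset of the interior of $\Gamma$.

\subsection{Assessing validity}

The statistic of \citet{mb} is
\[
H_n=\Pr\{\psi(F)\le\psi^*\mid z_{1:n}\}.
\]
Their test checks that $H_n$ is uniform when $P$ is drawn from a prior. For $0<\kappa<1/2$, define
\[
\err_n(P,\kappa)=\max\{\Pr(H_n\le\kappa),\ \Pr(H_n\ge1-\kappa)\}.
\]
The posterior $\kappa$-quantile exceeds $\psi^*$ exactly when $H_n<\kappa$. The posterior $(1-\kappa)$-quantile falls below $\psi^*$ only if $H_n\ge1-\kappa$. Thus $\err_n$ bounds the error of each credible limit, and the equal-tailed interval has coverage at least $1-2\,\err_n$.

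\section{Asymptotic results}\label{sec:asym}

\subsection{Uniform double robustness}

\begin{theorem}\label{t1}
For every $\kappa\in(0,1/2)$,
\[
\limsup_{n\to\infty}\ \sup_{P\in\mathcal Q}\ \err_n(P,\kappa)\le\kappa
\]
in each of the following cases.
\begin{enumerate}
\item[(i)] $\mathcal Q=\POR$, and the first stage is any $\Gamma$-valued measurable function of $(x_i,d_i)_{i\le n}$, the $(x,d)$-marginal of $F$, and an independent random seed. This function may depend on $n$.
\item[(ii)] Assumption \ref{a2} holds, and $\mathcal Q$ consists of the members of $\PPS$ with a constant effect.
\end{enumerate}
\end{theorem}

Under Assumption \ref{a2}, both parts apply to the same posterior. Part (i) also covers a cross-validated lasso over $\Gamma$, or a sigmoid neural network of fixed size with weights in $\Gamma$, trained from a random start to any local minimum.

In the proof, $H_n$ behaves like an average of dependent uniform variables. In general, such an average has error at most $2\kappa$, and the factor $2$ cannot be reduced \citep{meng,vovk}. The Gaussian form of the dependence removes this factor.

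\subsection{The limiting posterior}

Let Assumption \ref{a2} hold and fix $P\in\PPS$. Write
\[
e=e_{\gamma^*},\qquad s=(d-e)u,\qquad \I=P(ss^\top),\qquad m=y-\psi^*d .
\]
Lemma \ref{l2} shows that $f_t=\lim_n\Pi^P_{\gamma^*+t/\sqrt n}\,m$ exists for almost every $t$, and that these limits lie in a finite-dimensional space. The function $f_t$ is the covariate adjustment made when the first stage errs in the direction $t$. The corresponding influence function is
\begin{equation}\label{chi}
\chi_t=\frac{(d-e)(m-f_t)-P\{e(1-e)(m-f_t)u\}^\top\I^{-1}s}{P\{e(1-e)\}} .
\end{equation}
Let $\mathcal E$ be a finite-dimensional subspace of $L^2(P)$ that contains the $\chi_t$ and the components of $s$. For almost every $\zeta\in\mathcal E$, put
\begin{equation}\label{T}
t(\zeta)=\I^{-1}\ip{\zeta}{s},\qquad T(\zeta)=\ip{\zeta}{\chi_{t(\zeta)}} .
\end{equation}
Let $G$ and $G'$ be independent standard normal vectors in $\mathcal E$. Let $\mathcal L_G$ be the law of $T(G+G')$ given $G$, and put $H=\mathcal L_G(-\infty,0]$.

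\begin{theorem}\label{t2}
Let Assumption \ref{a2} hold and fix $P\in\PPS$. The effect need not be constant. The posterior law of $\sqrt n\{\psi(F)-\psi^*\}$ converges in distribution, as a random probability measure, to $\mathcal L_G$, and $H_n$ converges in distribution to $H$.
\begin{enumerate}
\item[(a)] If $\chi_t$ is the same for almost all $t$, then $\mathcal L_G$ is normal and $H$ is uniform.
\item[(b)] Otherwise, $\mathcal L_G$ is almost surely not normal, and
\[
\Pr(H\le\kappa)=\Pr(H\ge1-\kappa)<\kappa\qquad\text{for every }\kappa\in(0,1/2).
\]
\end{enumerate}
\end{theorem}

A regression that is non-singular at $\gamma^*$ falls under case (a). If a prior on $\PPS$ gives positive probability to case (b), Fatou's lemma shows that $H_n$ is not asymptotically uniform under that prior. The posterior then fails the Monahan--Boos test.

\subsection{Heterogeneous effects}

By Theorem \ref{t2}, no fixed member of $\PPS$ produces asymptotic undercoverage. With heterogeneous effects, this guarantee is not uniform.

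\begin{theorem}\label{t3}
Let $\kappa\in(0,1/2)$. Under Assumption \ref{a2},
\[
\limsup_{n\to\infty}\ \sup_{P\in\PPS}\err_n(P,\kappa)\le\kappa\{\log(1/\kappa)+2-\log2\}.
\]
Conversely, for every $\delta>0$ there is a model that satisfies Assumptions \ref{a1} and \ref{a2} and has
\[
\liminf_{n\to\infty}\ \sup_{P\in\PPS}\Pr(H_n<\kappa)\ge\kappa\{\log(1/\kappa)+1\}-\delta .
\]
This model can be taken to be of the form \eqref{or}, with two covariates and polynomial $b$.
\end{theorem}

The two bounds differ by $(1-\log2)\kappa<0.31\kappa$. At $\kappa=0.025$ they are $0.1249$ and $0.1172$. In particular, a $95\%$ credible interval can have limiting coverage below $88.3\%$, although the PS model is correct and of fixed dimension.

\section{Examples}\label{sec:ex}

\subsection{Example 1: A randomized experiment}

Take \eqref{or} with $b=u=(1,x^\top)^\top$, under Assumption \ref{a2}. Let $P\in\PPS$ have a covariate density and a constant PS, $e_P=\pi$. Assume that $p\ge2$ or $\pi=1/2$. Put $j=2$ if $\pi\ne1/2$ and $j=3$ if $\pi=1/2$.

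Let $\rho$ and $r_t$ be the residuals of $m$ and $(t^\top u)^j$ after projection on $u$ in $L^2(P)$. Write $v=\pi(1-\pi)$ and $g_t=r_tP(\rho r_t)/Pr_t^2$.

\begin{corollary}\label{c1}
In this example $\chi_t=(d-\pi)(\rho-g_t)/v$. Case (a) of Theorem \ref{t2} holds if and only if the least squares predictor of $y$, among polynomials in $x$ of degree at most $j$, has degree at most one.

If the effect is constant, then
\begin{equation}\label{mix}
\mathcal L_G=\int\mathcal N\big(\ip{G}{\chi_t},\,P\chi_t^2\big)\,\nu_G(dt),\qquad\nu_G=\mathcal N\big(t(G),\I^{-1}\big).
\end{equation}
The expected variance of $\mathcal L_G$ is then $\sigma_0^2-\E(P\bar g^2)/v$, where $\bar g=\int g_t\,\nu_G(dt)$ and $\sigma_0^2=P\{(d-\pi)^2\rho^2\}/v^2$. In case (b) it is strictly less than $\sigma_0^2$.
\end{corollary}

In a balanced experiment, therefore, any omitted quadratic or cubic trend destroys asymptotic normality, even with a single covariate. The quantity $\sigma_0^2$ is the asymptotic variance for the regression that omits the PS. For a constant effect in case (b), adding the PS both lowers the expected variance of the limiting posterior and raises its coverage.

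\subsection{Example 2: Weak confounding with a heterogeneous effect}

Let $x$ be uniform on $[-1,1]^2$, let $u=(1,x_1,x_2)^\top$, and let $J\ge2$ be even. Let $b$ consist of all monomials of degree at most $J$ except $x_1^J$ and $x_2^J$. Let $r_1$ and $r_2$ be the Legendre polynomials of degree $J$ in $x_1$ and $x_2$, scaled to unit variance. Generate the data from
\[
\gamma_n^*=(\mathrm{logit}\,\pi,\ R/\sqrt n,\ R/\sqrt n)^\top,\qquad
y=Mr_1+(d-\pi)\tau(x)+\pi^{1/2}\xi ,
\]
where $\pi\in(0,1)$, $R,M>0$, $\tau(x)=(3/2)^{1/2}(x_1-x_2)$, and $\xi$ is independent standard normal noise. By symmetry, both $\psi^*$ and the average treatment effect are zero.

For large $J$, the fitted PS acts as a switch. It makes the regression adjust for $r_1$ when the first fitted slope is the larger, and for $r_2$ otherwise. Because the effect varies with $x_1-x_2$, the switch is correlated with the error in $\psi(F)$. The proof of Theorem \ref{t3} shows that the limit law of $H_n$ can be made arbitrarily close to that of a product of two independent uniform variables.

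\section{Discussion}\label{sec:dis}

Asymptotic normality, the Monahan--Boos criterion and adequate coverage go together in a regular problem, but they separate in PS regression. Randomization typically destroys the first two and preserves the third. For a constant effect, coverage is preserved uniformly over the strength of confounding. For a heterogeneous effect, the error rate can be inflated by a logarithmic factor, and by no more. A pointwise asymptotic analysis would not reveal this inflation.

The results assume bounded covariates of fixed dimension and a fixed base measure, and they give no rate of convergence. The exact worst case between the two bounds in Theorem \ref{t3} remains open. Example 2 is designed to be extreme, and we have not determined the worst case when the OR is linear in the covariates.

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

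\section{The regression spaces}

Let $\B$ and $\B'$ be the spaces of restrictions to $\X$ of functions in the $L^2$-Sobolev spaces of orders $p$ and $p+1$ on the cube, with their quotient norms. Both are Hilbert spaces. By the Rellich and Sobolev embedding theorems, the inclusions $\B'\subset\B\subset C(\X)$ are compact. A continuous function on $\X$ that vanishes $\mu$-almost everywhere is zero, since $\X$ is the support of $\mu$.

Each $q_j$ extends holomorphically to a complex neighbourhood of $[-1,1]^p\times\Gamma$. By Cauchy's estimates, $\gamma\mapsto q_j(\cdot,\gamma)$ is an analytic $\B'$-valued map on a neighbourhood of $\Gamma$.

The first lemma shows that near-collinearity cannot create points of high leverage.

\begin{lemma}\label{l1}
There is a constant $C$ such that $\|f\|_{\B'}^2\le C\,\mu f^2$ for all $\gamma\in\Gamma$ and all $f\in V_\gamma$.
\end{lemma}

\begin{proof}
We use the curve selection lemma \citep{loj}. It states that if a point lies in the closure of a set defined near that point by finitely many real-analytic inequalities, then some real-analytic arc passes through the point at time zero and lies in the set at all small positive times.

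For $\theta=(a,\gamma)$, put $f_\theta=\sum_ja_jq_j(\cdot,\gamma)$. Suppose the lemma is false. Normalizing to $|a|=1$ and using compactness, we find a point $(\theta_0,0)$ in the closure of
\[
\{(\theta,\eta):\ \mu f_\theta^2<\eta\|f_\theta\|_{\B'}^2\}.
\]
Both sides of this inequality are analytic. Take an arc $(\theta(t),\eta(t))$ as above. The analytic map $t\mapsto f_{\theta(t)}$ is not identically zero, so it equals $t^l\{g+O(t)\}$ in $\B'$ for some $l\ge0$ and $g\ne0$. Divide the inequality by $t^{2l}$ and let $t\downarrow0$. This gives $\mu g^2=0$, a contradiction.
\end{proof}

\begin{lemma}\label{l2}
Let $P\in\PPS$, let $m\in L^2(P)$, and let $\gamma_n$ converge to an interior point $\gamma^*$ of $\Gamma$. There are a subsequence and an open set $\mathcal O$ of full Lebesgue measure such that
\[
\Pi^P_{\gamma_n+t/\sqrt n}\,m\longrightarrow f_t\quad\text{in }\B,
\]
uniformly on compact subsets of $\mathcal O$. The map $t\mapsto f_t$ is bounded and continuous on $\mathcal O$, and its values lie in a finite-dimensional space. If $\gamma_n=\gamma^*$ for all $n$, then the whole sequence converges and $f_{-t}=f_t$.
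\end{lemma}

\begin{proof}
At a point where $\dim V_\gamma$ is largest, choose a subvector $\tilde q$ of the regressors that is a basis. Define
\[
\Delta(\gamma)=\det P(\tilde q\tilde q^\top),\qquad
A(\gamma)=\tilde q(\cdot,\gamma)^\top\,\mathrm{adj}\{P(\tilde q\tilde q^\top)\}\,P(\tilde qm).
\]
These maps are analytic, and $\Delta$ is not identically zero. Wherever $\Delta\ne0$ on $\Gamma$, we have $\Pi_\gamma^Pm=A(\gamma)/\Delta(\gamma)$. Since $\mu(\Pi^P_\gamma m)^2\le KPm^2$, Lemma \ref{l1} and continuity give
\begin{equation}\label{AD}
\|A(\gamma)\|_{\B'}\le C\Delta(\gamma),\qquad\gamma\in\Gamma .
\end{equation}

Let $l<\infty$ be the order of vanishing of $\Delta$ at $\gamma^*$. Let $\Delta_n(t)$ and $A_n(t)$ be the Taylor polynomials of degree $l$, about $t=0$, of $\Delta(\gamma_n+t/\sqrt n)$ and $A(\gamma_n+t/\sqrt n)$. Let $c_n$ be the largest absolute value of a coefficient of $\Delta_n$. Some derivative of $\Delta$ of order $l$ is non-zero at $\gamma^*$, so $\liminf n^{l/2}c_n>0$. Both Taylor remainders are therefore $O(n^{-(l+1)/2})=o(c_n)$, locally uniformly in $t$.

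By \eqref{AD}, the polynomials $A_n/c_n$ are uniformly bounded in $\B'$ on the unit ball. Their degrees are bounded, so their coefficients are bounded in $\B'$. Along a subsequence, the coefficients converge in $\B$ to those of a polynomial $A_\infty$, and $\Delta_n/c_n$ converges to a non-zero polynomial $\Delta_\infty$. Take $\mathcal O=\{\Delta_\infty\ne0\}$ and $f_t=A_\infty(t)/\Delta_\infty(t)$. Boundedness follows from \eqref{AD}.

If $\gamma_n=\gamma^*$, then $\Delta_n/c_n$ is a fixed homogeneous polynomial of degree $l$. Boundedness of the coefficients of $A_n/c_n$ forces its terms of degree below $l$ to vanish. Hence $A_n/c_n$ is also fixed and homogeneous of degree $l$, and the ratio is even.
\end{proof}

\section{Sampling from the Dirichlet process}

A posterior draw can be written as
\[
F=\sum_{i=1}^nw_i\delta_{z_i}+w_0F_0,
\]
where $(w,F_0)$ is independent of the data, $\E(F_0\mid w)=G_0$ and $\E w_0=\alpha/(n+\alpha)$. For an exact draw, $w$ is $\mathrm{Dirichlet}(\alpha,1,\ldots,1)$. For the urn, $Nw$ is multinomial with these Dirichlet probabilities \citep{blackwell}. In both cases
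\begin{equation}\label{prior}
\sqrt n\,w_0F_0(1+|y|)\to0\quad\text{in probability}.
\end{equation}
Below, $F^1,\ldots,F^L$ are conditionally independent draws with weights $w^1,\ldots,w^L$, and sums over $i$ run from $1$ to $n$.

The class $\mathcal P$ is tight. Suppose that $P_n\in\mathcal P$ converges weakly to $P$. Then the covariate distribution of $P$ is at least $\mu/K$. By the third moment bound, $P_n(y^ah)\to P(y^ah)$ for $a=0,1,2$, uniformly over $h$ in any relatively compact set $\mathcal K\subset C(\X\times\{0,1\})$.

\begin{lemma}\label{l3}
Let the data be drawn from such a sequence $P_n$. In (a)--(c), random quantities converge in probability.
\begin{enumerate}
\item[(a)] $n\sum_iw_i^lw_i^{l'}\to1+\one(l=l')$, and every moment of $nw_1$ is bounded.
\item[(b)] If $P_n|g_n|^{3/2}$ is bounded, and $\omega_i$ is either $w_i^l$ or $nw_i^lw_i^{l'}$, then
\[
\sup_{h\in\mathcal K}\Big|\sum_i\omega_i\{(g_nh)(z_i)-P_n(g_nh)\}\Big|\to0 .
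\]
In particular, $\sup_{h\in\mathcal K}|(F-P)(y^ah)|\to0$ for $a=0,1$.
\item[(c)] $\sup_{\gamma\in\Gamma}\|\Pi^F_\gamma g-\Pi^P_\gamma g\|_{\B}\to0$ for $g=d$ and for $g=y$.
\item[(d)] Let $\xi_n$ be vector-valued, with $|\xi_n|\le C(1+|y|)$, $P_n\xi_n=0$ and $P_n(\xi_n\xi_n^\top)\to\Sigma$. Then $(\sqrt nF^l\xi_n)_{l\le L}$ converges in distribution to $(Z+Z^l)_{l\le L}$, where $Z,Z^1,\ldots,Z^L$ are independent $\mathcal N(0,\Sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For Dirichlet weights,
\[
\E(w_1^aw_2^b)=\frac{a!\,b!}{(n+\alpha)\cdots(n+\alpha+a+b-1)} .
\]
For the urn, the factorial moments of $(Nw_1,Nw_2)$ are $N(N-1)\cdots(N-a-b+1)$ times this quantity. Since $N/n\to\infty$, in both cases $\E\{(nw_1)^a(nw_2)^b\}\to a!\,b!$. Exchangeability and Chebyshev's inequality give the claim.

(b) Independent centred variables satisfy $\E|\sum X_i|^{3/2}\le2\sum\E|X_i|^{3/2}$ \citep{vbe}. Apply this given the weights. Since $\sum_i\E\omega_i^{3/2}=O(n^{-1/2})$, the claim holds for each fixed $h$. Changing $h$ by at most $\delta$ in the uniform norm changes the sum by at most $\delta\sum_i\omega_i\{|g_n(z_i)|+P_n|g_n|\}$, which has mean $O(\delta)$. A finite $\delta$-net gives uniformity. The last statement follows from \eqref{prior} and the convergence of $P_n$.

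(c) Let $\eta_n$ be the supremum of $|(F-P)(ff')|$, where $f$ lies in the unit ball of $\B$, and $f'$ either lies in that ball or equals $d$ or $y$. By (b), $\eta_n\to0$. By Lemma \ref{l1}, there is $c_0>0$ such that $Pf^2\ge2c_0\|f\|_\B^2$ on every $V_\gamma$. In particular, $\Pi_\gamma^Pg$ is bounded in $\B$.

When $\eta_n<c_0$, the form $Ff^2$ is positive definite on every $V_\gamma$. The normal equations then show that $D=\Pi^F_\gamma g-\Pi^P_\gamma g$ satisfies
\[
c_0\|D\|_\B^2\le FD^2=(F-P)\{(g-\Pi^P_\gamma g)D\}\le C\eta_n\|D\|_\B .
\]

(d) Apply Lyapunov's theorem given the weights, using (a) and \eqref{prior}.
\end{proof}

\section{A Gaussian tail bound}

The next lemma combines two known facts. One is the gradient estimate of \citet{bakry}, which we derive because we need its equality case. The other is the Gaussian isoperimetric inequality \citep{borell,sudakov}: if a set has standard normal probability at least $1/2$, then the points at distance at least $a>0$ from it have probability at most $\Phi(-a)$.

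\begin{lemma}\label{l4}
Let $W,W'$ be independent standard normal vectors in a Euclidean space. Let $\lambda$ be a Borel function with values in $[0,1]$, such that $\lambda(\zeta)+\lambda(-\zeta)=1$ almost everywhere. Put $\Lambda(\zeta)=\E\lambda(\zeta+W')$. For $0<\kappa<1/2$,
\[
\Pr\{\Lambda(W)\le\kappa\}=\Pr\{\Lambda(W)\ge1-\kappa\}\le\kappa .
\]
The inequality is strict unless $\lambda$ is almost everywhere the indicator of a half-space.
\end{lemma}

\begin{proof}
The function $\Lambda$ is smooth with values in $(0,1)$, and $f=\Phi^{-1}\circ\Lambda$ is odd. Oddness gives the equality. Fix $\zeta$ and a unit vector $b$, and put $X=\ip{b}{W'}$. Then
\[
\E\Big[\big\{\one(X>-f(\zeta))-\lambda(\zeta+W')\big\}\{X+f(\zeta)\}\Big]\ge0,
\]
because the integrand is non-negative. The first factor has mean zero, so
\[
\partial_b\Lambda(\zeta)=\E\{X\lambda(\zeta+W')\}\le\Phi'(f(\zeta)).
\]
Hence $|\nabla f|\le1$. Equality at any one point forces $\lambda$ to be the indicator of a half-space almost everywhere.

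Let $a=\Phi^{-1}(1-\kappa)$, and let $D(\zeta)$ be the distance from $\zeta$ to $\{f\le0\}$, a set of probability at least $1/2$. Then $\{f\ge a\}\subset\{D\ge a\}$, and the latter has probability at most $\kappa$.

If $|\nabla f|<1$ everywhere, the closed set $\{f\ge a\}$ is contained in the open set $\{D>a\}$. By connectedness, either the first set is empty or the two differ by a non-empty open set. In both cases the inequality is strict.
\end{proof}

\section{Asymptotics}

\subsection{Limits along drifting sequences}

Let Assumption \ref{a2} hold. Let $P_n\in\PPS$ have PS parameter $\gamma_n$ and target $\psi_n$. Pass to a subsequence along which $P_n\to P$ weakly and $\gamma_n\to\gamma^*$. We may take limits in
\[
P_n\{(d-e_{\gamma_n})g(x)\}=0,\qquad P_n\{h(y-h')^2\}\ge P_nh/K,
\]
where $g$ is continuous, and $h\ge0$ and $h'$ are continuous functions of $(x,d)$. It follows that $P\in\PPS$ with parameter $\gamma^*$, and that $\psi_n\to\psi^*(P)$.

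Define $e$, $s$, $\I$ and $m$ from $P$, and pass to the subsequence given by Lemma \ref{l2}. Use the resulting $f_t$ to define $\chi_t$, $T$, $\mathcal L_G$ and $H$ as in \eqref{chi} and \eqref{T}. In general, $f_t$ is no longer even.

We record two properties of $T$. First, put
\[
\chi^\circ=(d-e)\{y-\E_P(y\mid x,d)\}\big/P\{e(1-e)\},
\]
and enlarge $\mathcal E$ to contain it. This function is non-zero and is orthogonal to all functions of $(x,d)$, including $s$ and $\chi_t-\chi^\circ$. Therefore
\begin{equation}\label{line}
T(\zeta+a\chi^\circ)=T(\zeta)+aP(\chi^\circ)^2,\qquad a\in\mathbb R .
\end{equation}
In particular, $\{T=0\}$ is a null set.

Second, the identity $(d-e)^2-e(1-e)=(1-2e)(d-e)$ gives
\[
P(\chi_ts)=P\{(1-2e)(d-e)mu\}\big/P\{e(1-e)\},
\]
which does not depend on $t$. Hence $\chi_t=\chi_t^\perp+c$, where $\chi_t^\perp$ is non-zero and orthogonal to $s$, and $c$ is a fixed element of the span of $s$. Write $G=S+W$, with $S$ in that span and $W$ orthogonal to it, and write $G'=S'+W'$ in the same way. Then
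\begin{equation}\label{dec}
T(G+G')=\ip{S+S'}{c}+\ip{W+W'}{\chi^\perp_{t(S+S')}} .
\end{equation}
If every $P_n$ has a constant effect, then $P_n\{(1-2e_{\gamma_n})(d-e_{\gamma_n})(y-\psi_nd)u\}=0$, and so $c=0$.

\begin{proposition}\label{p1}
Along this subsequence, the posterior law of $\sqrt n\{\psi(F)-\psi_n\}$ converges in distribution to $\mathcal L_G$, and $H_n$ converges in distribution to $H$.
\end{proposition}

\begin{proof}
Write $e_n=e_{\gamma_n}$, $s_n=(d-e_n)u$, $m_n=y-\psi_nd$ and $\gamma=\gamma(F)$.

\emph{First stage.} By Lemma \ref{l3}(b), the Hessian $F\{e_{\gamma'}(1-e_{\gamma'})uu^\top\}$ converges uniformly in $\gamma'\in\Gamma$ to a uniformly positive definite limit. The gradient at $\gamma_n$ is $-Fs_n=O_p(n^{-1/2})$. Strong convexity gives $\gamma-\gamma_n=O_p(n^{-1/2})$, so $\gamma$ is interior with probability tending to one. Expanding the score equation gives
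\[
t_n:=\sqrt n(\gamma-\gamma_n)=\I^{-1}\sqrt nFs_n+o_p(1).
\]
The limit law of $t_n$ is $\mathcal N(0,2\I^{-1})$, which gives $\mathcal O$ probability one. By Lemmas \ref{l2} and \ref{l3}(c),
\[
\hat f:=\Pi^F_\gamma m_n=f_{t_n}+o_p(1)\quad\text{in }\B .
\]

\emph{Second stage.} Since $e_\gamma\in V_\gamma$, the normal equations give
\begin{equation}\label{fwl}
\sqrt n\{\psi(F)-\psi_n\}=\frac{\sqrt nF\{(d-e_n)(m_n-\hat f)\}-\sqrt nF\{(e_\gamma-e_n)(m_n-\hat f)\}}{F(d-\Pi^F_\gamma d)^2}.
\end{equation}
The denominator is $P(d-\Pi_\gamma^Pd)^2+o_p(1)$. The leading term lies between $P(d-e)^2$ and $P(d-e_\gamma)^2$, so the denominator tends to $P\{e(1-e)\}$.

By Taylor expansion and Lemma \ref{l3}(b), the second term in the numerator is
\[
P\{e(1-e)(m-f_{t_n})u\}^\top t_n+o_p(1).
\]
For the first term, let $\mathsf k_x\in\B$ represent evaluation at $x$. These elements have bounded norm, so
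\[
\E\Big\|\sqrt n\sum_iw_i\{d_i-e_n(x_i)\}\mathsf k_{x_i}\Big\|_\B^2\le C\,\E\Big(n\sum_iw_i^2\Big)=O(1).
\]
Together with \eqref{prior}, this shows that $f\mapsto\sqrt nF\{(d-e_n)f\}$ has norm $O_p(1)$ on $\B$. We may therefore replace $\hat f$ by $f_{t_n}$ in the first term as well.

\emph{Passage to the limit.} Apply Lemma \ref{l3}(d) to the vector formed by $s_n$, $(d-e_n)m_n$ and the functions $(d-e_n)h$, where $h$ runs over a basis of the span of the $f_t$. Since $f_t$ is continuous on $\mathcal O$, the continuous mapping theorem and \eqref{fwl} give
\[
\big(\sqrt n\{\psi(F^l)-\psi_n\}\big)_{l\le L}\ \longrightarrow\ \big(T(G+G^l)\big)_{l\le L}
\]
in distribution for every $L$, where the $G^l$ are independent copies of $G'$.

The mean of a product of $L$ posterior integrals is an expectation over $L$ conditionally independent draws. Thus all joint moments of posterior integrals of bounded continuous functions converge, which proves the first assertion. Since $\{T=0\}$ is null, we also have $\E H_n^L\to\E H^L$ for every $L$. This proves the second.
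\end{proof}

\subsection{Proof of Theorem \ref{t1}}

Choose a subsequence and $P_n\in\mathcal Q$ such that $\err_n(P_n,\kappa)$ tends to the limit superior in the theorem. We may pass to further subsequences freely.

\begin{proof}[Part (ii)]
Apply Proposition \ref{p1}, noting that $c=0$. Given $S$, equation \eqref{dec} expresses $H$ as $\Lambda(W)$, with
\[
\lambda(\zeta)=\Pr\{\ip{\zeta}{\chi^\perp_{t(S+S')}}\le0\mid S\}.
\]
Since $\chi_t^\perp\ne0$, Fubini's theorem gives $\lambda(\zeta)+\lambda(-\zeta)=1$ almost everywhere. Lemma \ref{l4} bounds both tail probabilities of $H$ by $\kappa$. Both tails are closed sets, so the portmanteau theorem gives the result.
\end{proof}

\begin{proof}[Part (i)]
The first stage may now have no limit, so we condition on it. Assume that $P_n$ converges weakly, and fix $L$. Let $\epsilon_n=y-\psi_nd-h_{0,n}$ be the error in \eqref{const} under $P_n$, and let $\sigma_n^2(x,d)$ be its conditional variance. The quantities $\psi_n$ and $P_nh_{0,n}^2$ are bounded, so Lemma \ref{l1} gives $|\epsilon_n|\le C(1+|y|)$.

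Put $a_l=d-\Pi^{F^l}_{\gamma(F^l)}d$. Since $h_{0,n}$ belongs to every $V_\gamma$,
\[
\psi(F^l)-\psi_n=F^l(a_l\epsilon_n)\big/F^la_l^2 .
\]
By Lemma \ref{l3}, with probability tending to one the denominators are positive and each $a_l$ lies in
\[
\mathcal A=\{d-f:\|f\|_\B\le C\},
\]
a relatively compact subset of $C(\X\times\{0,1\})$. Off this event, redefine $a_l=d$. On it, $\psi(F^l)-\psi_n$ has the sign of
\[
Y_l=\sqrt nF^l(a_l\epsilon_n)=\sqrt n\sum_iw_i^l\,a_l(x_i,d_i)\,\epsilon_n(z_i)+o_p(1).
\]

Condition on all the $(x_i,d_i)$, and on the weights, prior components and seeds of the $L$ draws. This fixes the $a_l$, and leaves the $\epsilon_n(z_i)$ independent and centred. The sum of the absolute third moments of the summands has mean $O(n^{-1/2})$. By Lemma \ref{l3}(a) and (b), with $g_n=\sigma_n^2$, the conditional covariances of the sums are
\[
\{1+\one(l=l')\}\Sigma_{n,ll'}+o_p(1),\qquad\Sigma_{n,ll'}=P_n(a_la_{l'}\sigma_n^2).
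\]
The random matrices $\Sigma_n$ are bounded and positive semi-definite, with diagonal entries at least $K^{-3}$. Along a subsequence they converge in distribution to some $\Sigma$. The conditional Lyapunov theorem gives
\[
(Y_l)_{l\le L}\longrightarrow(X_l+\Sigma_{ll}^{1/2}Z_l)_{l\le L}
\]
in distribution. Here $X$ is $\mathcal N(0,\Sigma)$ given $\Sigma$, and the $Z_l$ are standard normal, independent of each other and of $(X,\Sigma)$.

Define
\[
\hat H_n=\frac1L\sum_l\one\{\psi(F^l)\le\psi_n\},\quad
\hat H=\frac1L\sum_l\one(X_l+\Sigma_{ll}^{1/2}Z_l\le0),\quad
\bar H=\frac1L\sum_l\Phi(-X_l/\Sigma_{ll}^{1/2}).
\]
Then $\hat H_n\to\hat H$ in distribution. By conditional independence, both $\E(\hat H_n-H_n)^2$ and $\E(\hat H-\bar H)^2$ are at most $1/(4L)$.

Given $\Sigma$, write $X_l=\ip{b_l}{W}$ with $W$ standard normal and $b_l\ne0$. Then $\bar H=\Lambda(W)$ for $\lambda(\zeta)=L^{-1}\sum_l\one(\ip{b_l}{\zeta}\le0)$. For $\delta>0$ with $\kappa+2\delta<1/2$, Chebyshev's inequality and Lemma \ref{l4} give
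\[
\limsup_n\Pr(H_n\le\kappa)\le\Pr(\bar H\le\kappa+2\delta)+\frac1{2L\delta^2}\le\kappa+2\delta+\frac1{2L\delta^2}.
\]
The same bound holds for the upper tail, and hence for $\lim_n\err_n(P_n,\kappa)$. Let $L\to\infty$ and then $\delta\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

\begin{proof}
Take $P_n=P$. Lemma \ref{l2} then needs no subsequence, so Proposition \ref{p1} gives the convergence statements. In case (a), with $\chi_t=\chi$, we have $\mathcal L_G=\mathcal N(\ip{G}{\chi},P\chi^2)$, and $H$ is uniform.

Consider case (b). Since $f_t$ is even, $T$ is odd, and Lemma \ref{l4} applies on $\mathcal E$ with $\lambda=\one(T\le0)$. Suppose that $\{T\le0\}$ is a half-space up to a null set. By \eqref{line}, on each line parallel to $\chi^\circ$ the function $T$ is determined by its zero. For almost every such line, that zero lies on the boundary hyperplane. Hence $T$ is affine almost everywhere. By \eqref{dec}, its gradient in the directions orthogonal to $s$ is $\chi^\perp_t$, which must then be the same for almost all $t$. This contradicts (b), so the inequality is strict.

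It remains to prove non-normality. Fix $S$, and suppose that $\mathcal L_G$ is normal for a set of $W$ of positive measure. By \eqref{dec}, its cumulant of order $l\ge3$ is a polynomial in $W$ of degree at most $l$, which must then vanish identically. The homogeneous part of degree $l$ is the $l$th cumulant of $\ip{W}{\chi^\perp_{t(S+S')}}$, with only $S'$ random. So this bounded variable has all cumulants of order three or more equal to zero, and is therefore constant. This holds for every $W$, and $t(S+S')$ has a positive density. Thus $\chi_t^\perp$ is the same for almost all $t$, which again contradicts (b).
\end{proof}

\subsection{Proof of Theorem \ref{t3}}

\begin{proof}[Upper bound]
By Proposition \ref{p1} and the portmanteau theorem, it suffices to bound the tails of every subsequential limit $H$. If $c=0$, the proof of Theorem \ref{t1}(ii) gives the bound $\kappa$.

Otherwise, let $A$ be the event $\ip{S+S'}{c}\le0$. The variable $U=\Pr(A\mid S)$ is uniform on $(0,1)$. By \eqref{dec},
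\[
H\ge\Pr\big\{A,\ \ip{W+W'}{\chi^\perp_{t(S+S')}}\le0\ \big|\ S,W\big\}=U\Lambda(W),
\]
where $\Lambda$ corresponds to $\lambda(\zeta)=\Pr\{\ip{\zeta}{\chi^\perp_{t(S+S')}}\le0\mid S,A\}$. Given $S$, Lemma \ref{l4} applies to this $\lambda$. It shows that $\Pr(H\le\kappa\mid S)\le\kappa/U$ when $U>2\kappa$. Therefore
\[
\Pr(H\le\kappa)\le2\kappa+\int_{2\kappa}^1\frac{\kappa}{a}\,da=\kappa\{\log(1/\kappa)+2-\log2\}.
\]
Replacing $T$ by $-T$ gives the same bound for the upper tail.
\end{proof}

\begin{proof}[Lower bound]
Use Example 2, with $\mu$ uniform, with $\Gamma_0\subset\Gamma$ concentric balls around $(\mathrm{logit}\,\pi,0,0)^\top$, and with $K$ large enough. Take $\pi$ transcendental. Every derivative of $\mathrm{expit}$ at $\mathrm{logit}\,\pi$ is a non-zero integer polynomial evaluated at $\pi$, so none of these derivatives vanishes. Under the limit $P$ we have $e=\pi$, $m=y$ and $\E_P(m\mid x)=Mr_1$. Put $v=\pi(1-\pi)$.

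Expand $e_{\gamma_n^*+t/\sqrt n}$ in powers of $n^{-1/2}$, where $t=(t_0,t_1,t_2)^\top$. The terms of order below $J$ lie in the span of $b$. The functions $r_1,r_2$ are orthonormal and orthogonal to $b$. Modulo the span of $b$, the term of order $J$ is proportional to $A_tr_1+B_tr_2$, where $(A_t,B_t)$ is the unit vector in the direction
\[
\big((R+t_1)^J,\ (R+t_2)^J\big).
\]
Thus $f_t=MA_t(A_tr_1+B_tr_2)$ along the whole sequence. Since $P\{(m-f_t)u\}=0$, equation \eqref{chi} becomes
\[
v\chi_t=MB_t(d-\pi)(B_tr_1-A_tr_2)+(1-2\pi)(d-\pi)\tau+v\tau+\pi^{1/2}(d-\pi)\xi .
\]
It follows that
\[
v^{1/2}\,T(G)=MB_t(B_tY_1-A_tY_2)+(1-2\pi)X+(v+\pi)^{1/2}Z,\qquad t=t(G).
\]
Here $X,X',Y_1,Y_2,Z$ are independent standard normal coordinates of $G$, with
\[
t_1-t_2=(6/v)^{1/2}X,\qquad t_1+t_2=(6/v)^{1/2}X'.
\]

Let $J\to\infty$ and then $R\to\infty$. For almost every value of the five coordinates, $v^{1/2}T$ tends to
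\[
MY_1\one(X<0)+(1-2\pi)X+(v+\pi)^{1/2}Z .
\]
Now let $M\to\infty$ and $\pi\to0$. The indicator that this expression is non-positive tends almost everywhere to $\one(X<0,\,Y_1<0)$. By dominated convergence at each step, the iterated limit of $H$ is $\Phi(-X)\Phi(-Y_1)$.

This product of independent uniform variables is below $\kappa$ with probability $\kappa\{1+\log(1/\kappa)\}$. We can therefore fix $J$, $R$, $M$ and $\pi$ so that $\Pr(H<\kappa)\ge\kappa\{1+\log(1/\kappa)\}-\delta$. Proposition \ref{p1} gives $\liminf_n\Pr(H_n<\kappa)\ge\Pr(H<\kappa)$.
\end{proof}

\subsection{Proof of Corollary \ref{c1}}

\begin{proof}
The second derivative of $\mathrm{expit}$ at $\mathrm{logit}\,\pi$ is $v(1-2\pi)$, and its third derivative at zero is $-1/8$. The residual of $e_{\gamma^*+t/\sqrt n}$ on $u$ is therefore a non-zero multiple of $n^{-j/2}\{r_t+o(1)\}$. Hence $m-f_t=\rho-g_t$. This function is orthogonal to $u$, so \eqref{chi} gives the stated form of $\chi_t$.

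As $t$ ranges over any set of positive measure, the powers $(t^\top u)^j$ span all polynomials of degree at most $j$. So the $r_t$ span the space $\mathcal R$ of such polynomials that are orthogonal to $u$, and $\dim\mathcal R\ge2$ by assumption. Since $g_t$ is a multiple of $r_t$, it can be the same for almost all $t$ only if it is zero. This happens exactly when $\rho$ is orthogonal to $\mathcal R$. For $r\in\mathcal R$ we have $P(\rho r)=P(yr)$, which proves the criterion.

For a constant effect $c=0$, and \eqref{dec} gives \eqref{mix}. Put $h_t=(d-\pi)g_t/v$. Then $\chi_t+h_t=(d-\pi)\rho/v$, and $h_t$ is orthogonal to both $\chi_t$ and $s$. The variance of $\mathcal L_G$ is thus
\[
\int(\sigma_0^2-Ph_t^2)\,\nu_G(dt)+\int\ip{W}{h_t}^2\,\nu_G(dt)-\Big\langle W,\int h_t\,\nu_G(dt)\Big\rangle^2 .
\]
The measure $\nu_G$ depends only on $S$. Averaging over $W$ therefore gives $\sigma_0^2-P\bar g^2/v$. In case (b), $P(\rho\bar g)=\int Pg_t^2\,\nu_G(dt)>0$, so $\bar g\ne0$.
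\end{proof}

\end{document}
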